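# A Short Proof of the Optimal Two-Attribute Randomized Response and Its Inductive Extension

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a record with several categorical attributes is shared through randomized response, one can fix a privacy level for each attribute and seek the best level for the entire record. Yamamoto and Shibuya posed this problem for mechanisms whose probabilities depend only on the set of altered attributes and do not increase as that set grows. They solved it for two attributes by a formula with four cases, and gave an inductive step for adding attributes. In this study, we give short proofs of both results under the original assumptions. The feasible two-attribute mechanisms lie on a line through the Kronecker product, and a suitable coordinate on this line gives all four cases at once, with no system to solve and no separate feasibility checks. The inductive step amounts to summing out one attribute. A similar argument finds, for $k$ attributes and in $\mathcal O(k)$ arithmetic operations, the best feasible mechanism in which all outputs with two or more errors are equally likely, whenever one exists. That mechanism solves the full problem if the expected number of altered attributes is at most one.

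**Index Terms:** differential privacy, randomized response, optimization, fixed marginals

## I. Introduction

Medical and survey records usually contain several sensitive attributes. Randomized response [1] allows such records to be shared under differential privacy [2]. The standard construction perturbs the attributes independently, so its distortion matrix is a Kronecker product and the privacy levels of the attributes add up [3].

Yamamoto and Shibuya [4] showed that dependent perturbations can protect the entire record better while leaving the level of each attribute unchanged. They expressed the task as a linear program and proved two results about it. The first, which we regard as their main theorem, is the exact optimum for two attributes with arbitrary sizes and privacy levels. The second is the inductive step of their heuristic for $k$ attributes.

This study simplifies both proofs. Our contributions are the following.

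1. We prove the two-attribute theorem, with all four formulas and their case conditions (Theorem 1). Two evident solutions of the equality constraints determine all the others, and each inequality constraint becomes a bound on one parameter.

2. We prove the inductive step for every $k\ge3$ by taking a marginal distribution (Proposition 2).

3. As a by-product, we optimize exactly over the class used by the heuristic, in which all outputs with two or more errors are equally likely. If this class contains a feasible mechanism and the expected number of altered attributes is at most one, its best member solves the full linear program (Theorem 3).

Section II discusses earlier work, and Section III fixes the definitions. Section IV contains the proofs, which rely on no outside results. Section V compares them with the original ones and gives examples. Section VI concludes.

## II. Related Work

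### A. Randomized Response for Multi-Attribute Data

The Kronecker product is used by Wang *et al.* [3] and in the recent work of Ruiz [5], [6]. Domingo-Ferrer and Soria-Comas [7] also consider perturbing several attributes as a single variable. Optimized mechanisms for $2\times2$ and $3\times2$ data appeared in [8].

The closest work is [4], to which the problem, Theorem 1, Proposition 2, and the class of mechanisms in Theorem 3 are due. We know of no proofs of Theorem 1 and Proposition 2 other than those of its authors. Like them, we use monotonicity to place the optimum on the boundary. Our simplification lies in the description of the feasible set.

### B. Distributions with Fixed Marginals

It is classical that the $2\times2$ probability tables with given margins form a segment through the independent table [9]; see [10] for higher dimensions. Zheng *et al.* [11] use such tables to correlate the randomized responses of two individuals. We apply the same fact to the events that the first and second attributes are altered. The condition $d\ge0$ in Theorem 3 is also familiar in this setting: it says that events with the prescribed probabilities can be mutually exclusive [12].

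## III. Preliminaries

### A. Differential Privacy

We use the definition of [2] for a single record.

**Definition 1.** A mechanism $\mathcal M$ with finitely many outputs is *$\epsilon$-differentially private* if $\Pr[\mathcal M(r)=o]\le e^\epsilon\Pr[\mathcal M(r')=o]$ for all records $r,r'$ and all outputs $o$. The smallest such $\epsilon$ is its *privacy level*.

### B. Randomized Response

Let attribute $i\in[k]=\{1,\dots,k\}$ take $a_i\ge2$ values. As in [4], a *mechanism* assigns a probability $X_S>0$ to each output that differs from the input exactly on the set $S\subseteq[k]$. There are $w_S=\prod_{i\in S}(a_i-1)$ such outputs, so $\sum_S w_SX_S=1$.

The probabilities of reporting the true value of attribute $i$ and of reporting one specified wrong value are, respectively,

$$
R_i=\sum_{S\not\ni i}w_SX_S,\qquad W_i=\frac1{a_i-1}\sum_{S\ni i}w_SX_S .
$$

Attribute $i$, viewed alone, has privacy level $\epsilon_i>0$ when

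$$
R_i=e^{\epsilon_i}W_i. \tag{1}
$$

## IV. Methods

We first recall the optimization problem and solve it for two attributes. We then turn to $k$ attributes.

### A. The Linear Programming Problem

Given $\epsilon_1,\dots,\epsilon_k>0$, a mechanism is *feasible* if it satisfies (1) for every $i$ and $X_S\ge X_T$ whenever $S\subseteq T$. Its privacy level for the entire record is then $\ln(X_\emptyset/X_{[k]})$. We call it *optimal* if it minimizes this level among feasible mechanisms. In the *weights* $X_S/X_{[k]}$, this is the linear program of [4].

### B. Optimal Mechanism for Two-Attribute Data

Let the attributes take $m$ and $n$ values, and put

$$
\alpha=e^{\epsilon_1},\quad \beta=e^{\epsilon_2},\quad M=m-1,\quad N=n-1 .
$$

Write $x_0,x_1,x_2$ for the weights of $\emptyset,\{1\},\{2\}$. The problem is to minimize $x_0$ subject to

$$
x_0+Nx_2=\alpha(x_1+N),\qquad x_0+Mx_1=\beta(x_2+M), \tag{2}
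$$

$$
x_0\ge x_1\ge1,\qquad x_0\ge x_2\ge1. \tag{3}
$$

**Theorem 1** ([4, Section IV.B.1]). *Let $m,n\ge2$ and $\epsilon_1,\epsilon_2>0$, and put $\Delta=(n-m)\alpha\beta-mN\alpha+Mn\beta$. The following point $x=(x_0,x_1,x_2)$ minimizes $x_0$ under (2) and (3).*

*(I) If $\alpha\beta\ge MN$ and $n(\alpha-1)\ge m(\beta-1)$:*

$$
x=\frac{\bigl(n\alpha\beta+MN(\beta-1),\ \ \beta+N,\ \ n\alpha-M(\beta-1)\bigr)}{\beta+N}.
$$

*(II) If $\alpha\beta\ge MN$ and $n(\alpha-1)<m(\beta-1)$:*

$$
x=\frac{\bigl(m\alpha\beta+MN(\alpha-1),\ \ m\beta-N(\alpha-1),\ \ \alpha+M\bigr)}{\alpha+M}.
$$

*(III) If $\alpha\beta<MN$ and $\Delta\ge0$:*

$$
x=\frac{\bigl(N\beta(\alpha+M),\ \ N\beta(\alpha+M),\ \ mN\alpha+M\beta(\alpha-1)\bigr)}{mN-\beta(\alpha-1)}.
$$

*(IV) If $\alpha\beta<MN$ and $\Delta<0$:*

$$
x=\frac{\bigl(M\alpha(\beta+N),\ \ Mn\beta+N\alpha(\beta-1),\ \ M\alpha(\beta+N)\bigr)}{Mn-\alpha(\beta-1)}.
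$$

*Proof.* The two distinct planes (2) contain the Kronecker product $u=(\alpha\beta,\beta,\alpha)$ and the point $v=(MN,-N,-M)$, at which every side of (2) vanishes. Their intersection is therefore the line $v+s(u-v)$. Since $x_1>0$ forces $s>0$, we may write $s=1/(1+t)$ with $t>-1$:

$$
x=\frac{(\alpha\beta+MNt,\ \ \beta-Nt,\ \ \alpha-Mt)}{1+t}. \tag{4}
$$

The four inequalities (3) become

$$
\begin{aligned}
x_1\ge1&\iff t\le t_{\rm I}:=\frac{\beta-1}{n}, &\qquad x_0\ge x_1&\iff t\ge t_{\rm III}:=-\frac{\beta(\alpha-1)}{mN},\\
x_2\ge1&\iff t\le t_{\rm II}:=\frac{\alpha-1}{m}, &\qquad x_0\ge x_2&\iff t\ge t_{\rm IV}:=-\frac{\alpha(\beta-1)}{Mn}.
\end{aligned}
$$

Thus the feasible $t$ form an interval containing $0$, on which

$$
x_0=MN+\frac{\alpha\beta-MN}{1+t}.
$$

If $\alpha\beta\ge MN$, this is minimized at the right endpoint $\min(t_{\rm I},t_{\rm II})$. If $\alpha\beta<MN$, then $t_{\rm III},t_{\rm IV}>-\alpha\beta/(MN)>-1$, and it is minimized at the left endpoint $\max(t_{\rm III},t_{\rm IV})$.

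The four stated points are (4) at $t=t_{\rm I},\dots,t_{\rm IV}$. The case conditions select the correct endpoint because

$$
t_{\rm II}-t_{\rm I}=\frac{n(\alpha-1)-m(\beta-1)}{mn},\qquad t_{\rm III}-t_{\rm IV}=\frac{\Delta}{mnMN}. \qquad\blacksquare
$$

### C. Inductive Method for $k$-Attribute Data

Call a mechanism *flat* if $X_S$ has a common value for all $|S|\ge2$. Its weights are $x_0$ for the true record, $x_j$ for an output that is wrong only in attribute $j$, and $1$ for every other output. The heuristic of [4] starts from Theorem 1 and builds flat mechanisms one attribute at a time, using the following fact.

**Proposition 2** ([4, Sections IV.B.2 and IV.B.3]). *Let $k\ge3$. Let $(y_0,\dots,y_{k-1})$ and $(x_0,\dots,x_k)$ be the weights of flat mechanisms for the first $k-1$ attributes and for all $k$ attributes. If*

$$
x_0+(a_k-1)x_k=a_ky_0,\qquad x_j+a_k-1=a_ky_j\quad(1\le j<k), \tag{5}
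$$

*then the two mechanisms give the same privacy level to each of the first $k-1$ attributes.*

*Proof.* Fix the first $k-1$ output values and sum the weights over the last one. The sum is $x_0+(a_k-1)x_k$ if none of the fixed values is wrong, $x_j+a_k-1$ if only the $j$-th is wrong, and $a_k$ otherwise. By (5), this is always $a_k$ times the weight in the smaller mechanism. Hence the first $k-1$ outputs have the same joint distribution under both mechanisms. $\blacksquare$

This completes the proofs of the two results of [4].

### D. Direct Method for $k$-Attribute Data

The feasible flat mechanisms also lie on a line, so we can optimize over them without induction. Define

$$
q_i=\frac1{e^{\epsilon_i}+a_i-1},\qquad b_i=\prod_{j\ne i}a_j,\qquad d=1-\sum_i(a_i-1)q_i,
$$

$$
K=\sum_{|S|\ge2}(|S|-1)w_S,\qquad L=\max_i\frac{q_i-d}{K+b_i-1},\qquad U=\min_i\frac{q_i}{b_i}.
$$

Counting outputs and their errors gives $\sum_Sw_S=\prod_ia_i$ and $\sum_S|S|w_S=\sum_i(a_i-1)b_i$. Hence $K=1-\prod_ia_i+\sum_i(a_i-1)b_i$, and all these quantities can be computed from the $a_i$ and $e^{\epsilon_i}$ in $\mathcal O(k)$ arithmetic operations.

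**Theorem 3.** *Let $k\ge2$.*

*(a) The feasible flat mechanisms are exactly*

$$
X_\emptyset=d+Kz,\qquad X_{\{i\}}=q_i-(b_i-1)z,\qquad X_S=z\quad(|S|\ge2), \tag{6}
$$

*with $z>0$ and $L\le z\le U$. One exists if and only if $L\le U$. In that case, a best one is given by $z=U$ if $d\ge0$ and by $z=L$ if $d<0$.*

*(b) If $L\le U$ and $d\ge0$, the choice $z=U$ is optimal among all feasible mechanisms, with privacy level $\ln(K+d/U)$.*

*Proof.* The total mass equals $R_i+(a_i-1)W_i$. When it is $1$, condition (1) is equivalent to $W_i=q_i$. These equations give $\sum_S|S|w_SX_S=1-d$, so $1-d$ is the expected number of altered attributes. Given $W_i=q_i$ for all $i$, the total mass is therefore $1$ exactly when

$$
X_\emptyset=d+\sum_{|S|\ge2}(|S|-1)w_SX_S. \tag{7}
$$

(a) The quantity $W_i$ is the total probability of $b_i$ outputs, exactly one of which has a single error. For a flat mechanism, $W_i=q_i$ and (7) thus read as (6). The inequalities $X_\emptyset\ge X_{\{i\}}\ge z$ read as $L\le z\le U$. The objective $X_\emptyset/z=K+d/z$ is nonincreasing if $d\ge0$. If $d<0$, it is increasing and $L>0$.

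(b) Let $z=X_{[k]}$ be the smallest probability of any feasible mechanism. Then $q_i=W_i\ge b_iz$ for every $i$, so $z\le U$. By (7), $X_\emptyset/z\ge K+d/z\ge K+d/U$, and (a) attains this bound. $\blacksquare$

Whenever the heuristic of [4] meets the requested levels, it returns a feasible flat mechanism. The choice in (a) is then at least as good.

## V. Examples and Discussion

### A. Comparison with the Original Proofs

The proof of Theorem 1 in [4] treats (2) as two lines in the $(x_1,x_2)$-plane, one of which moves with $x_0$, and compares their slopes. It then solves the system with one inequality tight in each of the four cases. Each candidate must be checked against the remaining inequalities; this is written out for case (I) and asserted by analogy for the others.

In our proof, the points $u$ and $v$ replace the elimination, and (4) replaces the four systems. The endpoints are feasible because the Kronecker product lies between them. Since $t=0$ is an interior point, we also see that the Kronecker product is optimal exactly when $\alpha\beta=MN$, and that otherwise the optimum is unique.

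Proposition 2 is proved in [4] by expanding the privacy ratios, first for $k=3$ and then for general $k$. Reading (5) as a statement about marginals removes both expansions.

### B. Numerical Examples

Take $\alpha=3$ and $\beta=2$, so the Kronecker product has $x_0=6$.

- For $m=n=3$, the optimum is at $t_{\rm I}=1/3$, where $x=(11/2,\,1,\,7/4)$.
- For $m=n=4$, it is at $t_{\rm IV}=-1/4$, where $x=(5,\,11/3,\,5)$.

For three binary attributes, $b_i=4$ and $K=5$.

- If $(e^{\epsilon_i})=(3,3,4)$, then $d=3/10$ and $L<0<U=1/20$. The optimal level is $\ln11$, against $\ln36$ for the Kronecker product.
- If $(e^{\epsilon_i})=(3/2,3/2,9)$, then $d=1/10$ but $L=3/80>U=1/40$. No flat mechanism is feasible, so the hypothesis $L\le U$ does not follow from $d\ge0$.

### C. Identical Attributes

Suppose that $a_i=a$ and $\epsilon_i=\epsilon>0$ for all $i$. At $z=U$, every $X_{\{i\}}$ equals $z$, and (1) gives

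$$
X_\emptyset/z=1+a^{k-1}(e^\epsilon-1)>1 .
$$

Hence $L<U$, and this mechanism is the ordinary randomized response on the $a^k$ records. By Theorem 3, it is optimal if $d\ge0$, while $z=L$ is strictly better if $d<0$. It is therefore optimal exactly when

$$
e^\epsilon\ge(k-1)(a-1).
$$

The corresponding threshold for $\sum_i\epsilon_i$ is $k\ln\bigl((k-1)(a-1)\bigr)$. This is consistent with the threshold of order $k\log k$ above which the heuristic appeared nearly optimal in [4]. Those experiments used unequal levels, which this calculation does not cover.

## VI. Conclusion

We proved the two-attribute theorem of Yamamoto and Shibuya by parametrizing a line through the Kronecker product, and their inductive step by summing out one attribute. A similar parametrization gives the best feasible flat mechanism for any $k$ when $L\le U$, and this mechanism solves the full linear program if also $d\ge0$.

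For $k\ge3$ with $d<0$ or $L>U$, our argument does not determine the optimum of the full program. Describing that optimum is a natural next problem.
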